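\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\wIGW}{\mathrm{wIGW}_{\mathrm{bar}}}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\proofin}[1]{\noindent\emph{Proof.} See Appendix~\ref{#1}.\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Convex Order Projection Formula\\
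for Weak Inner-Product Gromov--Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barycentric weak inner-product Gromov--Wasserstein (wIGW) measures how well the
conditional means of a coupling reproduce the inner products of its source.
Mroueh proved that, for laws with finite second moments,
\[
 \wIGW^2(\mu,\nu)=\inf_{\eta\cx\nu}\IGW^2(\mu,\eta),
\]
where $\cx$ is convex order. That proof rests on Strassen's martingale theorem.
We prove the identity in the same generality without constructing a martingale
coupling, and without transport duality or compactness in infinite dimension.
The source is cut into finitely many cells. Separation in a Euclidean space
gives couplings with almost the desired mean on each cell, and Pythagoras'
theorem bounds their cost. One compactness lemma then gives minimizers and their
martingale realization. It also gives the $A$--$B$ min--max formula, with no
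appeal to a minimax or envelope theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Inner-product Gromov--Wasserstein (IGW) is the variant of the
Gromov--Wasserstein distance \cite{Memoli} in which a coupling pays for the
inner products that it distorts. Write $\cP_2(\R^d)$ for the Borel probability
laws $\rho$ with $M_2(\rho):=\int\norm z^2d\rho(z)<\infty$, and $\Pi(\mu,\eta)$
for the laws with marginals $\mu$ and $\eta$. Throughout,
$\mu\in\cP_2(\R^{d_x})$ and $\nu\in\cP_2(\R^{d_y})$ are arbitrary, and $\eta$
ranges over $\cP_2(\R^{d_y})$. Set
\[
 \IGW^2(\mu,\eta):=\inf_{\gamma\in\Pi(\mu,\eta)}\cI(\gamma),\qquad
 \cI(\gamma):=\iint\bigl(\ip x{x'}-\ip z{z'}\bigr)^2
 d\gamma(x,z)\,d\gamma(x',z').
\]

\paragraph{Conditional means and convex order.}
A coupling $\pi$ with coordinates $(X,Y)$ has the mean map
$m_\pi(x):=\E_\pi[Y\mid X=x]$. Mroueh \cite{Mroueh} charges only this map:
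\[
 \wIGW^2(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\cJ(m_\pi),\qquad
 \cJ(m):=\iint\bigl(\ip x{x'}-\ip{m(x)}{m(x')}\bigr)^2d\mu(x)\,d\mu(x').
\]
The relation $\eta\cx\nu$ means that $\int u\,d\eta\le\int u\,d\nu$ for all
convex $u:\R^{d_y}\to\R$ growing at most linearly. The main theorem of
\cite{Mroueh}, Theorem~6.1 there, is the projection formula
\begin{equation}\label{eq:main}
 \wIGW^2(\mu,\nu)=\inf_{\eta\cx\nu}\IGW^2(\mu,\eta).
\end{equation}

\paragraph{From martingale couplings to finitely many cells.}
Jensen's inequality gives ``$\ge$'' in \eqref{eq:main}. The difficulty is
``$\le$'', where inequalities between integrals must be turned into a coupling
with marginal $\nu$. In \cite{Mroueh} this is done by Strassen's theorem
\cite{Strassen}, which prescribes the conditional mean exactly at almost every
point. An equality of infima needs much less. It is enough to prescribe $n$
means approximately, one on each cell of a partition of the source. This is a
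question about a convex subset of $\R^{n(d_y+1)}$. The support function of that
set is the $\nu$-integral of a maximum of $n$ affine functions, so the
definition of convex order answers the question directly.

\paragraph{Relation to prior work.}
The theorems reproved here are those of \cite{Mroueh}, which contains the only
proof of \eqref{eq:main} that we know. Its model is the projection formula for
quadratic barycentric weak transport \cite{GozlanJuillet,ACJ}. The deduction of
\eqref{eq:main} from Strassen's theorem is short; what we remove is that theorem
and the machinery behind it. Table~\ref{tab:tools} compares the complete
arguments.

Our ingredients have a history. Separation by maxima of affine functions comes
from the comparison of experiments of Blackwell and Sherman
\cite{Blackwell51,Sherman,Blackwell53}, and Armbruster \cite{Armbruster}
presents it through Farkas' lemma. Lemma~\ref{lem:attain} is an approximate form
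of that argument. Splittings of a law into pieces with given barycenters are the
basis of the fusions of Elton and Hill \cite{EltonHill}; see also \cite{BGMN}.
We correct the masses by a variant of the rounding step of \cite{AWR}. Block
averages of a relation and their $L^2$ error, used in Lemma~\ref{lem:cost},
appear in Gromov--Wasserstein quantization
\cite[Theorems~3.2 and~4.5]{BeierEckstein}. The matrix $A$ in
Section~\ref{sec:envelope} originates in \cite{ZGMS}, and $B$ in \cite{Mroueh}.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{.23\textwidth}
 >{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{.28\textwidth}@{}}
\toprule
Result of \cite{Mroueh} & Tools used there & Tools used here\\
\midrule
Projection formula (Prop.~4.4, Thm.~6.1) &
Jensen; gluing of kernels; Strassen's theorem, derived from Prokhorov's theorem,
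Hahn--Banach in an infinite product, Kantorovich duality, and disintegration &
Jensen; separation in Euclidean space; Pythagoras\\
Minimizers and gluing (Thm.~6.4) &
Strassen's theorem; weak compactness of the feasible maps; moment formula and
matrix Fenchel identity &
Prokhorov's theorem; semicontinuity of a norm; a regular conditional law\\
$A$--$B$ formula and compatibility (Eq.~(7), Prop.~10.1) &
Existence theorem for weak transport; Sion's and Danskin's theorems &
Completing squares; a derivative along a segment\\
\bottomrule
\end{tabularx}
\caption{Inputs to the two sets of proofs. Each row may use the rows above it.}
\label{tab:tools}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=2em]
\item We prove \eqref{eq:main} from the definitions, assuming only finite second
moments.
\item We derive the existence and realization theorem from the same two lemmas
and a passage to the limit.
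\item We obtain the $A$--$B$ formula and the reconstruction of an optimizer from
an explicit saddle point.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:cells} states two lemmas on cell averages, and
Section~\ref{sec:projection} the projection theorem.
Sections~\ref{sec:existence} and~\ref{sec:envelope} treat minimizers and the
$A$--$B$ formula, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:main} holds the entire proof of \eqref{eq:main}. It does not
depend on Appendix~\ref{app:further}, which proves the remaining statements.

\section{Cell averages of a coupling}\label{sec:cells}

By a \emph{partition} we mean a finite Borel partition $\cE=(E_1,\dots,E_n)$ of
$\R^{d_x}$ with all masses $a_i:=\mu(E_i)$ positive. For a vector-valued
$f\in L^2(\mu)$, let $f^\cE$ equal $a_i^{-1}\int_{E_i}f\,d\mu$ on $E_i$. Among
functions constant on the cells, this is the closest to $f$ in $L^2(\mu)$.
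Simple functions are dense, and a null cell can be merged with another cell, so
\begin{equation}\label{eq:dense}
 \inf_\cE\norm{f-f^\cE}_{L^2(\mu)}=0.
\end{equation}
In particular, $\delta(\cE):=\norm{\id-\id^\cE}_{L^2(\mu)}$ can be made
arbitrarily small.

If $(X,Z)$ has law $\gamma\in\Pi(\mu,\eta)$, then $m_\gamma^\cE$ is the step map
with values
\[
 z_i:=\E[Z\mid X\in E_i].
\]
Convex order lets us approach these values by couplings with target $\nu$.

\begin{lemma}[Cell averages are nearly attainable]\label{lem:attain}
Let $\eta\cx\nu$, let $\gamma\in\Pi(\mu,\eta)$, and let $\cE$ be a partition.
There are couplings $\pi_k\in\Pi(\mu,\nu)$ such that $m_{\pi_k}$ is constant on
each $E_i$, with value tending to $z_i$ as $k\to\infty$.
\end{lemma}
\proofin{pf:attain}

Averaging over pairs of cells is an orthogonal projection. As a result, the step
map exceeds the cost of $\gamma$ by at most an error that involves the source
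alone.

\begin{lemma}[Cost of the cell averages]\label{lem:cost}
For every $\eta\in\cP_2(\R^{d_y})$, every $\gamma\in\Pi(\mu,\eta)$, and every
partition $\cE$,
\[
 \cJ(m_\gamma^\cE)\le\cI(\gamma)+4M_2(\mu)\,\delta(\cE)^2<\infty.
\]
\end{lemma}
\proofin{pf:cost}

\section{Projection in convex order}\label{sec:projection}

The two lemmas give the hard inequality in \eqref{eq:main}. They also give the
formulation over the maps in
\[
 \cC_\nu:=\{m\in L^2(\mu;\R^{d_y}):m_\#\mu\cx\nu\},
\]
because its value lies between the two sides of \eqref{eq:main}.

\begin{theorem}[Projection formula {\cite[Proposition~4.4, Theorem~6.1]{Mroueh}}]
\label{thm:main}
For all $\mu\in\cP_2(\R^{d_x})$ and $\nu\in\cP_2(\R^{d_y})$,
\[
 \wIGW^2(\mu,\nu)=\inf_{m\in\cC_\nu}\cJ(m)
 =\inf_{\substack{\eta\in\cP_2(\R^{d_y})\\ \eta\cx\nu}}\IGW^2(\mu,\eta).
\]
\end{theorem}
\proofin{pf:main}

As in \cite{Mroueh}, we call these the coupling, map, and projection problems.

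\begin{remark}[Couplings of finite rank]
The couplings built for Lemma~\ref{lem:attain} are mixtures of $n$ product laws.
Keeping $\cE$ fixed in the proof therefore shows that restricting the coupling
problem to such mixtures raises its value by at most $4M_2(\mu)\delta(\cE)^2$,
for any partition $\cE$ with $n$ cells. The bound is independent of $\nu$.
\end{remark}

\section{Minimizers and martingale realization}\label{sec:existence}

Compactness enters when we ask that the infima be attained. We apply it to the
set of mean maps
\[
 \cK:=\{m_\pi:\pi\in\Pi(\mu,\nu)\}\subset L^2(\mu;\R^{d_y}).
\]

\begin{lemma}[Limits of mean maps]\label{lem:compact}
Every sequence in $\cK$ has a subsequence $(m_k)$ that converges weakly in
$L^2(\mu)$ to some $m\in\cK$, with $\cJ(m)\le\liminf_k\cJ(m_k)$.
\end{lemma}
\proofin{pf:compact}

We can now pass to the limit in Section~\ref{sec:cells}. A \emph{martingale
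kernel} from $\eta$ to $\nu$ is a Borel probability kernel $\kappa$ with
$\int\kappa(\cdot\mid z)\,d\eta(z)=\nu$ and $\int y\,\kappa(dy\mid z)=z$ for
$\eta$-almost every $z$.

\begin{theorem}[Minimizers and gluing {\cite[Theorem~6.4]{Mroueh}}]
\label{thm:exist}
Let $\mu\in\cP_2(\R^{d_x})$ and $\nu\in\cP_2(\R^{d_y})$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item The coupling, map, and projection problems all have minimizers. If
$m^\star$ solves the map problem, then $\eta^\star=m^\star_\#\mu$ solves the
projection problem, and $(\id,m^\star)_\#\mu$ attains $\IGW^2(\mu,\eta^\star)$.
\item If $\eta^\star$ solves the projection problem and $\gamma^\star$ attains
$\IGW^2(\mu,\eta^\star)$, then $m_{\gamma^\star}$ solves the map problem.
\item $\cK=\cC_\nu$, and each $m\in\cC_\nu$ admits a martingale kernel from
$m_\#\mu$ to $\nu$. For any such kernel $\kappa$, the law
$\mu(dx)\kappa(dy\mid m(x))$ lies in $\Pi(\mu,\nu)$ and has mean map $m$. It
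solves the coupling problem whenever $m$ solves the map problem.
\end{enumerate}
\end{theorem}
\proofin{pf:exist}

Part (iii) with $m=\id$ is Strassen's theorem for laws in $\cP_2$, reached by
finite approximation in the manner of \cite{Blackwell53}. Here it comes after
the projection formula and plays no role in its proof.

\section{The ridge envelope and reconstruction}\label{sec:envelope}

Lemma~\ref{lem:compact} also suffices for the computational form of wIGW. For
$\varepsilon\ge0$, put
\[
 \cJ_\varepsilon(m):=\cJ(m)+\varepsilon\norm m_{L^2(\mu)}^2,\qquad
 V_\varepsilon:=\inf_{\pi\in\Pi(\mu,\nu)}\cJ_\varepsilon(m_\pi),
\]
so that $V_0=\wIGW^2(\mu,\nu)$. The relevant moments are
\[
 S_\mu:=\int xx^\top d\mu,\qquad S_m:=\int m(x)m(x)^\top d\mu,\qquad
 M_m:=\int x\,m(x)^\top d\mu.
\]
Let $\mathcal A$ consist of the $d_x\times d_y$ matrices with
$\norm A_F^2\le M_2(\mu)M_2(\nu)$, and $\mathcal B$ of the symmetric positive
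semidefinite $d_y\times d_y$ matrices with $\norm B_F\le M_2(\nu)$. Define
\begin{align}
 c_{A,B}(x,z)&:=z^\top(2B+\varepsilon I)z-4x^\top Az,\notag\\
 F_\varepsilon(A,B)&:=2\norm A_F^2-\norm B_F^2
 +\inf_{\pi\in\Pi(\mu,\nu)}\int c_{A,B}(x,m_\pi(x))\,d\mu(x).\label{eq:F}
\end{align}

\begin{theorem}[$A$--$B$ formula; for $\varepsilon>0$,
{\cite[Equation~(7), Proposition~10.1]{Mroueh}}]\label{thm:envelope}
For all $\mu\in\cP_2(\R^{d_x})$, $\nu\in\cP_2(\R^{d_y})$, and $\varepsilon\ge0$,
\[
 V_\varepsilon=\norm{S_\mu}_F^2+
 \min_{A\in\mathcal A}\max_{B\in\mathcal B}F_\varepsilon(A,B),
\]
and for each $A$ the maximizing $B$ is unique. Suppose that $\varepsilon>0$,
that $A^\star$ attains the minimum, and that $B^\star$ is its maximizer. Then
the infimum in \eqref{eq:F} at $(A^\star,B^\star)$ is attained. Every coupling
$\pi^\star$ attaining it also attains $V_\varepsilon$, and
$m^\star=m_{\pi^\star}$ satisfies $A^\star=M_{m^\star}$ and
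$B^\star=S_{m^\star}$.
\end{theorem}
\proofin{pf:envelope}

\section{Conclusion}\label{sec:conclusion}

The projection formula for wIGW follows from two facts about a finite partition:
convex order makes the cell averages nearly attainable, and averaging inner
products is an orthogonal projection. Weak compactness is needed only for
optimizers, and martingale kernels only to describe them. We have not revisited
the duals over convex potentials or the algorithmic analysis in \cite{Mroueh}.

\appendix

\section{Cell averages and the projection formula}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:attain}}\label{pf:attain}

Call $p=(p_1,\dots,p_n)$ a \emph{splitting} if the $p_i$ are nonnegative Borel
functions on $\R^{d_y}$ with sum $1$. In $(\R\times\R^{d_y})^n$, consider
\[
 T(p):=\Bigl(\int p_i\,d\nu,\ \int y\,p_i(y)\,d\nu(y)\Bigr)_{i\le n},
 \qquad w:=(a_i,\ a_iz_i)_{i\le n}.
\]
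The points $T(p)$ form a convex set.

\emph{Separation.}
Take any linear functional
$\Lambda((b_i,v_i)_i)=\sum_i(c_ib_i+\ip{h_i}{v_i})$. Put
$\ell_i(y)=c_i+\ip{h_i}y$ and $u=\max_i\ell_i$, a convex function of at most
linear growth. Let $p_i(y)$ be $1$ if $i$ is the first index with
$\ell_i(y)=u(y)$, and $0$ otherwise. For $(X,Z)\sim\gamma$, the hypothesis
$\eta\cx\nu$ gives
\[
 \Lambda(w)=\E\sum_i\mathbf 1_{E_i}(X)\,\ell_i(Z)
 \le\E\,u(Z)\le\int u\,d\nu=\Lambda(T(p)).
\]
No hyperplane strictly separates $w$ from the convex set, so $w$ is in its
closure. Choose splittings $p^k$ with $T(p^k)\to w$.

\emph{The couplings.}
The masses $b_i^k=\int p_i^k\,d\nu$ tend to $a_i>0$, so we may assume that they
are positive. Set
\[
 t_k=\min_i\frac{a_i}{b_i^k},\qquad q_i^k=t_kp_i^k+(a_i-t_kb_i^k).
\]
Then $q^k$ is a splitting and $\int q_i^k\,d\nu=a_i$. Hence
\[
 \pi_k(dx,dy):=\sum_i a_i^{-1}\mathbf 1_{E_i}(x)\,q_i^k(y)\,\mu(dx)\,\nu(dy)
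\]
has marginals $\mu$ and $\nu$, and its mean map equals
$a_i^{-1}\int y\,q_i^k\,d\nu$ on $E_i$. Since $t_k\to1$, we have $q^k-p^k\to0$
uniformly, so this value tends to $z_i$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}\label{pf:cost}

Write $\norm\cdot_2$ for the $L^2$ norm of a random variable. For independent
random vectors $U,V$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
 \norm{\ip UV}_2\le\norm U_2\norm V_2.
\end{equation}
Let $(X,Z)$ and $(X',Z')$ be independent with law $\gamma$. Then $G=\ip X{X'}$
and $H=\ip Z{Z'}$ are in $L^2$, and $\cI(\gamma)=\norm{G-H}_2^2$.

Let $P$ be the orthogonal projection that averages over each event
$\{X\in E_i,\,X'\in E_j\}$. The two copies remain independent given such an
event, so
\[
 PH=\ip{m_\gamma^\cE(X)}{m_\gamma^\cE(X')},\qquad PG=\ip{\bar X}{\bar X'},
\]
where $\bar X=\id^\cE(X)$ and $\bar X'=\id^\cE(X')$. By Pythagoras' theorem,
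\[
 \cJ(m_\gamma^\cE)=\norm{G-PH}_2^2
 =\norm{P(G-H)}_2^2+\norm{G-PG}_2^2
 \le\cI(\gamma)+\norm{G-PG}_2^2.
\]
Finally, $G-PG=\ip{X-\bar X}{X'}+\ip{\bar X}{X'-\bar X'}$, and by \eqref{eq:cs}
each term has norm at most $M_2(\mu)^{1/2}\delta(\cE)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For $\pi\in\Pi(\mu,\nu)$, conditional Jensen gives $m_\pi\in\cC_\nu$. For
$m\in\cC_\nu$, we have $\cJ(m)=\cI((\id,m)_\#\mu)\ge\IGW^2(\mu,m_\#\mu)$. Thus
\[
 \wIGW^2(\mu,\nu)\ge\inf_{m\in\cC_\nu}\cJ(m)\ge\inf_{\eta\cx\nu}\IGW^2(\mu,\eta).
\]
Conversely, fix $\eta\cx\nu$, $\gamma\in\Pi(\mu,\eta)$, and a partition $\cE$.
On maps constant on the cells, $\cJ$ is a polynomial in their $n$ values.
Lemmas~\ref{lem:attain} and~\ref{lem:cost} therefore give
\[
 \wIGW^2(\mu,\nu)\le\lim_k\cJ(m_{\pi_k})=\cJ(m_\gamma^\cE)
 \le\cI(\gamma)+4M_2(\mu)\,\delta(\cE)^2.
\]
Take the infimum over $\cE$, using \eqref{eq:dense}, and then over $\gamma$ and
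$\eta$. \qed

\section{Minimizers and the ridge envelope}\label{app:further}

\subsection{Proof of Lemma~\ref{lem:compact}}\label{pf:compact}

Write $m_k=m_{\pi_k}$. The marginals are fixed, so $(\pi_k)$ is tight. By
Prokhorov's theorem \cite[Theorem~5.1]{Billingsley}, a subsequence converges
against bounded continuous functions to a law $\pi$, necessarily in
$\Pi(\mu,\nu)$. Put $m=m_\pi$. For bounded continuous $h$, the continuous
function $\ip{h(x)}y$ has second moment at most $\norm h_\infty^2M_2(\nu)$ under
every $\pi_k$. It is thus uniformly integrable, and
\[
 \int\ip h{m_k}\,d\mu=\int\ip{h(x)}y\,d\pi_k\longrightarrow
 \int\ip{h(x)}y\,d\pi=\int\ip hm\,d\mu.
\]
Such $h$ are dense in $L^2(\mu)$, and $\norm{m_k}_{L^2(\mu)}^2\le M_2(\nu)$ by
Jensen. Hence $m_k\rightharpoonup m$.

Let $g_m(x,x')=\ip{m(x)}{m(x')}$. By \eqref{eq:cs}, the $g_{m_k}$ are bounded in
$L^2(\mu\otimes\mu)$. For scalar $f_1,f_2\in L^2(\mu)$, the pairing of $g_{m_k}$
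with $f_1(x)f_2(x')$ is $\ip{\int f_1m_k\,d\mu}{\int f_2m_k\,d\mu}$, which tends
to the same expression for $m$. These products span a dense subspace, so
$g_{m_k}\rightharpoonup g_m$. Since
$\cJ(m)=\norm{g_{\id}-g_m}_{L^2(\mu\otimes\mu)}^2$, weak lower semicontinuity of
the norm finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}\label{pf:exist}

Let $V_0$ be the common value in Theorem~\ref{thm:main}, and recall that
$\cK\subset\cC_\nu$.

\emph{Part (i).}
Lemma~\ref{lem:compact}, applied to a minimizing sequence, gives
$\pi\in\Pi(\mu,\nu)$ with $\cJ(m_\pi)=V_0$. Then $\pi$ and $m_\pi$ solve the
coupling and map problems. For any optimal map $m^\star$, the other assertions
follow from
\[
 V_0\le\IGW^2(\mu,m^\star_\#\mu)\le\cI((\id,m^\star)_\#\mu)=\cJ(m^\star)=V_0.
\]

\emph{Part (ii).}
Let $\eta\cx\nu$ and $\gamma\in\Pi(\mu,\eta)$. By \eqref{eq:dense} for
$f=(\id,m_\gamma)$, there are partitions with $\delta(\cE_k)\to0$ and
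$m_\gamma^{\cE_k}\to m_\gamma$ in $L^2(\mu)$. The set $\cK$ is norm closed by
Lemma~\ref{lem:compact}, so it contains each $m_\gamma^{\cE_k}$ by
Lemma~\ref{lem:attain}. Lemmas~\ref{lem:compact} and~\ref{lem:cost} now give
\begin{equation}\label{eq:limit}
 m_\gamma\in\cK,\qquad\cJ(m_\gamma)\le\cI(\gamma).
\end{equation}
For $\gamma=\gamma^\star$ the right side is $V_0$, so $m_{\gamma^\star}$ is
optimal.

\emph{Part (iii).}
For $m\in\cC_\nu$, apply \eqref{eq:limit} to $\gamma=(\id,m)_\#\mu$. This gives
$m=m_\pi$ for some $\pi\in\Pi(\mu,\nu)$. Under $\pi$, the tower property yields
$\E[Y\mid m(X)]=m(X)$, so a regular conditional law of $Y$ given $m(X)$ is a
martingale kernel from $m_\#\mu$ to $\nu$. For any such kernel, the two defining
identities say that $\mu(dx)\kappa(dy\mid m(x))$ has second marginal $\nu$ and
mean map $m$. Its cost is therefore $\cJ(m)$. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}\label{pf:envelope}

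The set $\cK$ is convex because $\pi\mapsto m_\pi$ is affine. For $m\in\cK$, the
bound $\norm m_{L^2(\mu)}^2\le M_2(\nu)$ and Cauchy--Schwarz give
$M_m\in\mathcal A$ and $S_m\in\mathcal B$. Define
\begin{align*}
 L(m,A,B)&:=\norm{S_\mu}_F^2+2\norm A_F^2-\norm B_F^2
   +\int c_{A,B}(x,m(x))\,d\mu(x),\\
 \Phi_A(m)&:=\cJ_\varepsilon(m)+2\norm{A-M_m}_F^2,
\end{align*}
so that $\inf_{m\in\cK}L(m,A,B)=\norm{S_\mu}_F^2+F_\varepsilon(A,B)$. The
integral in $L$ equals
$2\ip B{S_m}_F-4\ip A{M_m}_F+\varepsilon\norm m_{L^2(\mu)}^2$, and expanding the
square in $\cJ$ gives $\cJ(m)=\norm{S_\mu}_F^2+\norm{S_m}_F^2-2\norm{M_m}_F^2$.
Therefore
\begin{equation}\label{eq:squares}
 L(m,A,B)=\Phi_A(m)-\norm{B-S_m}_F^2.
\end{equation}
The map $m\mapsto M_m$ is weakly continuous and the norm is weakly lower
semicontinuous. By Lemma~\ref{lem:compact}, both $\cJ_\varepsilon$ and $\Phi_A$
attain their minima on $\cK$.

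\emph{The maximum over $B$.}
Fix $A$. Let $m_A$ minimize $\Phi_A$ on $\cK$, and put $v(A)=\Phi_A(m_A)$ and
$B_A=S_{m_A}$. For $m\in\cK$, consider
$\varphi(t)=L(m_A+t(m-m_A),A,B_A)$ on $[0,1]$. This is a polynomial of degree at
most two, convex because $B_A\succeq0$. By \eqref{eq:squares},
$\varphi(0)=v(A)$ and $\varphi(t)\ge v(A)-O(t^2)$. Hence $\varphi'(0)\ge0$, and
so $\varphi(1)\ge v(A)$. We obtain
\[
 \min_{m\in\cK}L(m,A,B_A)=L(m_A,A,B_A)=v(A),\qquad
 L(m_A,A,B)=v(A)-\norm{B-B_A}_F^2.
\]
Thus $\norm{S_\mu}_F^2+F_\varepsilon(A,\cdot)$ has maximum $v(A)$ on
$\mathcal B$, attained only at $B_A$.

\emph{The minimum over $A$.}
By definition,
\[
 v(A)=\cJ_\varepsilon(m_A)+2\norm{A-M_{m_A}}_F^2\ge V_\varepsilon.
\]
If $m$ minimizes $\cJ_\varepsilon$ on $\cK$, then
$v(M_m)\le\Phi_{M_m}(m)=V_\varepsilon$. This proves the formula. At any
minimizer $A^\star$ the last display is an equality, so $m_{A^\star}$ minimizes
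$\cJ_\varepsilon$ and $A^\star=M_{m_{A^\star}}$. The previous step gives
$B^\star=S_{m_{A^\star}}$ and shows that $m_{A^\star}$ minimizes
$L(\cdot,A^\star,B^\star)$ on $\cK$. When $\varepsilon>0$, this function is
strictly convex, so every minimizing coupling $\pi^\star$ has
$m_{\pi^\star}=m_{A^\star}$. \qed

\small
\begin{thebibliography}{99}

\bibitem{Memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric
approach to object matching. \emph{Foundations of Computational Mathematics},
11:417--487, 2011.

\bibitem{Mroueh} Y. Mroueh. Barycentric weak inner-product Gromov--Wasserstein.
arXiv:2608.25145, 2026.

\bibitem{Strassen} V. Strassen. The existence of probability measures with given
marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.

\bibitem{GozlanJuillet} N. Gozlan and N. Juillet. On a mixture of Brenier and
Strassen theorems. \emph{Proceedings of the London Mathematical Society},
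120(3):434--463, 2020.

\bibitem{ACJ} A. Alfonsi, J. Corbetta, and B. Jourdain. Sampling of probability
measures in the convex order by Wasserstein projection. \emph{Annales de
l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 56(3):1706--1729,
2020.

\bibitem{Blackwell51} D. Blackwell. Comparison of experiments. In
\emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics
and Probability}, 93--102, 1951.

\bibitem{Sherman} S. Sherman. On a theorem of Hardy, Littlewood, Polya, and
Blackwell. \emph{Proceedings of the National Academy of Sciences},
37(12):826--831, 1951.

\bibitem{Blackwell53} D. Blackwell. Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem{Armbruster} B. Armbruster. A short proof of Strassen's theorem using
convex analysis. arXiv:1603.00137, 2016.

\bibitem{EltonHill} J. Elton and T. P. Hill. Fusions of a probability
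distribution. \emph{Annals of Probability}, 20(1):421--454, 1992.

\bibitem{BGMN} D. P. Bourne, T. O. Gallou\"et, Q. M\'erigot, and A. Natale.
Semi-discrete convex order and Laguerre tessellation fitting. arXiv:2606.29913,
2026.

\bibitem{AWR} J. Altschuler, J. Weed, and P. Rigollet. Near-linear time
approximation algorithms for optimal transport via Sinkhorn iteration. In
\emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem{BeierEckstein} F. Beier and S. Eckstein. Gromov--Wasserstein
quantization and clustering: Structure, rates, and algorithms. arXiv:2608.11016,
2026.

\bibitem{ZGMS} Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. K. Sriperumbudur.
Gromov--Wasserstein distances: Entropic regularization, duality and sample
complexity. \emph{Annals of Statistics}, 52(4):1616--1645, 2024.

\bibitem{Billingsley} P. Billingsley. \emph{Convergence of Probability
Measures}. Second edition, Wiley, New York, 1999.

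\end{thebibliography}
\end{document}
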